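\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{myrem}[mythm]{Remark}
\newtheorem{myexam}[mythm]{Example}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\W{\mathbb W}
\def\F{\mathscr F}
\def\S{\mathcal S}
\def\e{\mathrm e}
\def\d{\mathrm d}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\wt{\widetilde}

\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the approximation theorem for hybrid systems with additive noise and state-dependent switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shao, Wang and Wu bounded the $L_1$-Wasserstein error made when the switching rates of a stochastic hybrid system are replaced by step functions. Their setting has finitely many regimes, bounded rates, additive noise, and a Lipschitz drift whose regime-dependent part is bounded. We give a short proof of their theorem, with the stated constant. It consists of a pathwise Gronwall estimate and a first moment bound for a Poisson random measure. The rates need only be bounded and measurable, and their Lipschitz constant drops out of the estimate. In the same setting we obtain convergence in every $L_p$-Wasserstein distance, $1\le p<\infty$, and the optimal constant for $p=1$.
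\end{abstract}

\section{Introduction}

A stochastic hybrid system couples a diffusion with a jump process that selects its coefficients; see \cite{YZ} for the general theory and its applications. Such a system is hard to analyze when the jump rates depend on the position of the diffusion, so it is useful to know how much its law changes when the rates are replaced by simpler ones. For state-independent rates this question was studied in \cite{SY,Sh}. Shao, Wang and Wu \cite{SWW} treated state-dependent rates, which they approximated by step functions.

To state their result, let $\S=\{1,\ldots,N\}$ and let $(X_t,\La_t)$ be a process in $\R^d\times\S$ with
\begin{equation}\label{a-1}
\d X_t=b(X_t,\La_t)\,\d t+\sigma\,\d B_t,\qquad (X_0,\La_0)=(x_0,i_0).
\end{equation}
Here $(B_t)$ is a Brownian motion in $\R^d$, and $(\La_t)$ jumps from $i$ to $j\ne i$ with intensity $q_{ij}(X_t)$, where $Q(x)=(q_{ij}(x))$ is a conservative $Q$-matrix. Let $(X^{(n)}_t,\La^{(n)}_t)$ be the system with the same coefficients and initial value but with rates $Q^{(n)}(x)$. Write $\mu_t$ and $\mu^n_t$ for the laws of $X_t$ and $X^{(n)}_t$, and put
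\begin{equation}\label{a-2}
\Theta_n=\sup_{x\in\R^d}\max_{i\in\S}\sum_{j\ne i}\big|q^{(n)}_{ij}(x)-q_{ij}(x)\big|.
\end{equation}
The main result of \cite{SWW}, Theorem 3.3 there, has the following hypotheses. The matrix $\sigma$ is constant with $\det\sigma>0$, and $b$ satisfies condition (A2) below with constant $K_2$. The functions $q_{ij}$ are bounded and $K_3$-Lipschitz, the $q^{(n)}_{ij}$ are uniformly bounded step functions of $|x|$, the rate matrices are irreducible, and $\Theta_n\to0$. The conclusion is that
\begin{equation}\label{a-3}
\sup_{t\in[0,T]}\W_1(\mu^n_t,\mu_t)\le 2T\e^{(K_2+2(N-1)K_3)T}\,\Theta_n,\qquad T>0,
\end{equation}
where $\W_1$ is the $L_1$-Wasserstein distance, and hence that the left-hand side tends to $0$.

The proof in \cite{SWW} drives both systems by the same noise and estimates $\int_0^t\p(\La_s\ne\La^{(n)}_s)\,\d s$. To do so it discretizes time, distinguishes cases by the number of Poisson points in each cell, runs a recursion over the cells, and lets the mesh tend to zero. The resulting bound compares the rates at two different points, $X_s$ and $X^{(n)}_s$. It must therefore be fed back, through the Lipschitz continuity of $Q$, into the estimate of $\E|X_s-X^{(n)}_s|$.

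We keep the coupling but look only at the \emph{first} time $\tau$ at which the discrete components differ. The continuous components coincide up to and including that time, so the rates are compared only at a common point, where they differ by at most $\Theta_n$. This gives $\p(\tau\le T)\le T\Theta_n$ at once. Whatever happens after $\tau$, the continuous components stay within distance $2(\e^{K_2T}-1)$ on $[0,T]$. The product of these two bounds implies \eqref{a-3}. No discretization, recursion, limit or feedback step is needed.

The idea of following a coupling until it first separates is not new. Durmus, Guillin and Monmarch\'e \cite{DGM} use a synchronous coupling in this way to compare, in total variation, piecewise deterministic processes with the same flow and different jump mechanisms. Lemma \ref{lem-2} is an analogue of their estimate. Albrecher and Peralta \cite[Section 3.2]{AP} prove convergence in probability of space-grid approximations of one-dimensional hybrid equations. They use the fact that the continuous components agree as long as the discrete ones do, and they track the decoupling along uniformization times. The same random time occurs in proofs of the Feller property \cite{XZ,KZ}. For state-independent rates, a time-averaged bound on $\p(\La_s\ne\La_s^{(n)})$ of the same order is in Shao \cite[Theorem 3.1]{Sh}, and our arrangement of the jump intervals is taken from \cite{Sh,SWW}. The present note adds the following.
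\begin{enumerate}
\item A proof of \eqref{a-3} from two lemmas of a few lines each. It uses no continuity or irreducibility of the rates and no nondegeneracy of $\sigma$, and it gives the smaller constant $2T(\e^{K_2T}-1)$.
\item Under the same assumptions and from the same lemmas, a bound of order $\Theta_n^{1/p}$ in $\W_p$ for $1\le p<\infty$, and the optimal constant for $p=1$.
\end{enumerate}
The stability and ergodicity criteria in \cite[Section 4]{SWW} are independent of \eqref{a-3} and are not discussed here.

Section 2 constructs the processes, and Section 3 proves the approximation theorem. Section 4, which is not needed for \eqref{a-3}, contains the refinement and an example showing its sharpness.

\section{Wellposedness of hybrid systems with measurable switching rates}

We work under the following conditions throughout.

\medskip
\noindent\textbf{Assumption A}:
\begin{itemize}
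\item[(A1)] $\sigma\in\R^{d\times d}$ is a constant matrix.
\item[(A2)] $b(x,i)=\hat b(x,i)+Z(x)$, and there is $K_2>0$ such that, for all $x,y\in\R^d$ and $i\in\S$,
\[|\hat b(x,i)-\hat b(y,i)|+|Z(x)-Z(y)|\le K_2|x-y|,\qquad |\hat b(x,i)|\le K_2.\]
\item[(A3)] There is $\kappa>0$ such that the off-diagonal entries of all rate matrices considered are Borel functions from $\R^d$ to $[0,\kappa]$.
\end{itemize}
These conditions are implied by the hypotheses of \cite[Theorem 3.3]{SWW}. We use (A2) only through its consequence
\begin{equation}\label{b-1}
|b(x,i)-b(y,j)|\le K_2\big(|x-y|+2\cdot\mathbf 1_{\{i\ne j\}}\big).
\end{equation}

As in \cite{SWW}, the processes are defined by Skorokhod's representation. Fix pairwise disjoint intervals $[a_{ij},a_{ij}+\kappa)$, $i\ne j$, inside a bounded interval $U$. The same $a_{ij}$ are used for all rate matrices; the choice in \cite[Section 2]{SWW} is one example. Put
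\begin{equation}\label{b-2}
\Gamma_{ij}(x)=[a_{ij},a_{ij}+q_{ij}(x)),\qquad
\vartheta(x,i,z)=\sum_{j\ne i}(j-i)\mathbf 1_{\Gamma_{ij}(x)}(z).
\end{equation}
Let $\mathcal N$ be a Poisson random measure on $(0,\infty)\times U$ with intensity $\d s\,\d z$, independent of $B$. Let $(\F_t)$ be the augmented filtration generated by $B$ and $\mathcal N$. The hybrid system with rates $Q$ is the solution of
\begin{equation}\label{b-3}
\begin{aligned}
X_t&=x_0+\int_0^t b(X_s,\La_s)\,\d s+\sigma B_t,\\
\La_t&=i_0+\int_{(0,t]\times U}\vartheta(X_s,\La_{s-},z)\,\mathcal N(\d s,\d z).
\end{aligned}
\end{equation}
These are the equations for which \cite[Theorem 3.3]{SWW} is stated.

\begin{mylem}\label{lem-0}
Under Assumption A, system \eqref{b-3} has a pathwise unique adapted solution. Almost surely, $X$ is continuous, and $\La$ is right-continuous with finitely many jumps on bounded intervals.
\end{mylem}

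\begin{proof}
Almost surely the atoms $(\zeta_k,z_k)$ of $\mathcal N$ can be listed so that $0=:\zeta_0<\zeta_1<\zeta_2<\cdots$ and $\zeta_k\to\infty$. Suppose the solution is determined up to $\zeta_k$, with $\La_{\zeta_k}=i$. Then $\La=i$ on $[\zeta_k,\zeta_{k+1})$, and there $Y=X-\sigma B$ must solve the ordinary differential equation $Y_t'=b(Y_t+\sigma B_t,i)$. The right-hand side is continuous in $t$ and globally Lipschitz in $Y$, so this determines $X$ on $[\zeta_k,\zeta_{k+1}]$. Finally, $\La_{\zeta_{k+1}}=i+\vartheta(X_{\zeta_{k+1}},i,z_{k+1})$. Induction gives existence and uniqueness. Each step is measurable, and the value at time $t$ uses only the noise up to time $t$, so the solution is adapted.
\end{proof}

The only further probabilistic tool is the compensation formula \cite[Chapter II, Section 3]{IW}: for every bounded $(\F_t)$-predictable integrand $H(s,z)$,
\begin{equation}\label{b-4}
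\E\int_{(0,t]\times U}H(s,z)\,\mathcal N(\d s,\d z)=\E\int_0^t\!\!\int_U H(s,z)\,\d z\,\d s.
\end{equation}

\section{Approximation of hybrid systems by changing the switching rates}

Let $Q$ and $\wt Q=(\tilde q_{ij})$ satisfy (A3), and let $\vartheta$ and $\tilde\vartheta$ be the corresponding functions \eqref{b-2}. Let $(X_t,\La_t)$ and $(\wt X_t,\wt\La_t)$ be the corresponding solutions of \eqref{b-3}, with the same $B$, $\mathcal N$ and $(x_0,i_0)$. Put
\[
\Theta=\sup_{x\in\R^d}\max_{i\in\S}\sum_{j\ne i}|\tilde q_{ij}(x)-q_{ij}(x)|,\qquad
\tau=\inf\{t\ge0:\La_t\ne\wt\La_t\},
\]
with $\inf\emptyset=\infty$. The first lemma is pathwise and does not involve the rates.

\begin{mylem}\label{lem-1}
Almost surely, for all $t\ge0$,
\[|X_t-\wt X_t|\le 2\big(\e^{K_2(t-\tau)^+}-1\big).\]
In particular, $X_\tau=\wt X_\tau$ on $\{\tau<\infty\}$.
\end{mylem}

\begin{proof}
Let $D_t=|X_t-\wt X_t|$. The Brownian terms cancel, so \eqref{b-1} gives
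\[D_t\le K_2\int_0^t\big(D_s+2\cdot\mathbf 1_{\{s\ge\tau\}}\big)\,\d s.\]
By Gronwall's inequality, $D_t=0$ for $t\le\tau$. For $t\ge\tau$ we then have $D_t+2\le 2+K_2\int_\tau^t(D_s+2)\,\d s$, and Gronwall's inequality yields $D_t+2\le2\e^{K_2(t-\tau)}$.
\end{proof}

\begin{mylem}\label{lem-2}
For all $t\ge0$, $\ \p(\tau\le t)\le t\,\Theta$.
\end{mylem}

\begin{proof}
Evaluate both jump rules along the \emph{same} path $(X,\La)$, and consider the set of marks on which they disagree:
\[A_s=\big\{z\in U:\ \vartheta(X_s,\La_{s-},z)\ne\tilde\vartheta(X_s,\La_{s-},z)\big\}.\]
If $\La_{s-}=i$, then by \eqref{b-2} the set $A_s$ is a union of intervals of lengths $|\tilde q_{ij}(X_s)-q_{ij}(X_s)|$, $j\ne i$. Its Lebesgue measure $|A_s|$ is therefore at most $\Theta$. The integrand $\mathbf 1_{A_s}(z)$ is predictable, being a Borel function of $(X_s,\La_{s-},z)$.

Suppose $\tau\le t$. Since $\La$ and $\wt\La$ are right-continuous step functions with the same initial value, we have $\tau>0$, $\La_{\tau-}=\wt\La_{\tau-}$ and $\La_\tau\ne\wt\La_\tau$. Also $X_\tau=\wt X_\tau$ by Lemma \ref{lem-1}. In view of \eqref{b-3}, $\mathcal N$ must have an atom $(\tau,z)$ with $z\in A_\tau$. Hence, by \eqref{b-4},
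\[
\p(\tau\le t)\le\E\int_{(0,t]\times U}\mathbf 1_{A_s}(z)\,\mathcal N(\d s,\d z)=\E\int_0^t|A_s|\,\d s\le t\,\Theta.\qedhere
\]
\end{proof}

For $1\le p<\infty$, the $L_p$-Wasserstein distance $\W_p(\mu,\nu)$ is the infimum of $(\E|\xi-\eta|^p)^{1/p}$ over all pairs of random vectors $\xi,\eta$ with laws $\mu,\nu$. Let $\mu_t$ and $\tilde\mu_t$ be the laws of $X_t$ and $\wt X_t$.

\begin{mythm}\label{thm-1}
Under Assumption A, for every $T>0$,
\begin{equation}\label{c-1}
\sup_{t\in[0,T]}\W_1(\tilde\mu_t,\mu_t)\le\E\sup_{t\in[0,T]}|X_t-\wt X_t|\le 2T\big(\e^{K_2T}-1\big)\Theta.
\end{equation}
In particular, if $Q$ and $Q^{(n)}$, $n\ge1$, satisfy {\rm(A3)}, then \eqref{a-3} holds with any $K_3\ge0$, and $\sup_{t\in[0,T]}\W_1(\mu^n_t,\mu_t)\to0$ whenever $\Theta_n\to0$.
\end{mythm}

\begin{proof}
The first inequality holds because $(\wt X_t,X_t)$ is a coupling of $\tilde\mu_t$ and $\mu_t$. By Lemma \ref{lem-1},
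\[\sup_{t\in[0,T]}|X_t-\wt X_t|\le2\big(\e^{K_2T}-1\big)\mathbf 1_{\{\tau\le T\}}.\]
Taking expectations and using Lemma \ref{lem-2} gives the second inequality. For the last assertion, take $\wt Q=Q^{(n)}$ and note that $\e^{K_2T}-1\le\e^{(K_2+2(N-1)K_3)T}$.
\end{proof}

\begin{myrem}
The computation in the arXiv version of \cite{SWW} ends with the constant $2T^2\e^{(K_2+2(N-1)TK_3)T}$, which is larger than the one stated there when $T>1$. Theorem \ref{thm-1} gives the stated inequality \eqref{a-3} for all $T>0$.
\end{myrem}

\section{Sharpness of the approximation estimate}

The proof of Theorem \ref{thm-1} uses Lemma \ref{lem-2} only at time $T$. Using it at all times gives the best constant. Since Lemma \ref{lem-1} is pathwise, it also covers the exponents $p>1$, which the method of \cite{SWW} does not reach (see Remark 3.4 there).

\begin{mythm}\label{thm-2}
Under Assumption A, for $T>0$ and $1\le p<\infty$,
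\[
\sup_{t\in[0,T]}\W_p(\tilde\mu_t,\mu_t)^p\le\E\sup_{t\in[0,T]}|X_t-\wt X_t|^p\le 2^p\,\Theta\int_0^T\big(\e^{K_2r}-1\big)^p\,\d r.
\]
In particular,
\begin{equation}\label{d-1}
\sup_{t\in[0,T]}\W_1(\tilde\mu_t,\mu_t)\le\frac2{K_2}\big(\e^{K_2T}-1-K_2T\big)\Theta.
\end{equation}
\end{mythm}

\begin{proof}
The function $g(r)=2^p(\e^{K_2r}-1)^p$ is increasing and $C^1$ on $[0,\infty)$, with $g(0)=0$. By Lemma \ref{lem-1}, $\sup_{t\le T}|X_t-\wt X_t|^p\le g((T-\tau)^+)$. Fubini's theorem, Lemma \ref{lem-2} and integration by parts give
\begin{align*}
\E\, g\big((T-\tau)^+\big)&=\int_0^Tg'(r)\,\p(\tau\le T-r)\,\d r\\
&\le\Theta\int_0^Tg'(r)(T-r)\,\d r=\Theta\int_0^Tg(r)\,\d r.\qedhere
\end{align*}
\end{proof}

\begin{myexam}
Take $d=1$, $N=2$, $\sigma=1$ and $(x_0,i_0)=(0,1)$, and let
\[Z(x)=K_2x,\qquad \hat b(x,1)=-K_2,\qquad \hat b(x,2)=K_2.\]
For $\veps>0$ let $q_{12}=q_{21}=\veps$ and $\tilde q_{12}=\tilde q_{21}=2\veps$, so that $\Theta=\veps$. Then $\La$ and $\wt\La$ are two-state Markov chains, with
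\[\p(\La_s=2)=\tfrac12(1-\e^{-2\veps s}),\qquad \p(\wt\La_s=2)=\tfrac12(1-\e^{-4\veps s}).\]
Variation of constants gives
\[
\W_1(\tilde\mu_T,\mu_T)\ge\E\wt X_T-\E X_T=K_2\int_0^T\e^{K_2(T-s)}\big(\e^{-2\veps s}-\e^{-4\veps s}\big)\,\d s.
\]
Therefore
\[
\liminf_{\veps\downarrow0}\frac{\W_1(\tilde\mu_T,\mu_T)}{\Theta}\ge2K_2\int_0^Ts\,\e^{K_2(T-s)}\,\d s=\frac2{K_2}\big(\e^{K_2T}-1-K_2T\big).
\]
So the constant in \eqref{d-1} cannot be replaced by a smaller one depending only on $K_2$ and $T$, even for nondegenerate noise and constant irreducible rate matrices.
\end{myexam}

\end{document}
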